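# The Price of Importance Sampling: Nearly Tight Pass Bounds for Large Finite Sums under Mean Hessian Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for preconditioned variance-reduced methods depend on the Hessian dissimilarity, the largest leverage of any one component on the Hessian. Frangella, Rathore, Zhao, and Udell suggested that importance sampling could weaken this dependence. We ask what it costs to replace the largest leverage by the mean.

Consider an average of $n$ convex functions with condition number at most $\kappa$ after preconditioning. Suppose the mean leverage is at most $\tau\le n$ however the Hessians are averaged over points. We prove that, in high dimension, every randomized algorithm needs $\Omega\big(n\min\{\tau,\sqrt\kappa\}(1+\log(1/\epsilon)/\log n)\big)$ component queries, even with derivatives of all orders, once $\tau$, $\kappa$, and $1/\epsilon$ exceed absolute constants. Conversely, an adaptive importance sampling method needs only $\widetilde O((n\tau+\tau^3\kappa)\log(1/\epsilon))$ value and gradient queries, in any dimension.

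For $n\ge\tau^2\kappa$, the optimal number of passes through the data is therefore $\min\{\tau,\sqrt\kappa\}\log(1/\epsilon)$, up to factors polylogarithmic in $n\kappa$. The upper bound rests on a Helly-type lemma in which mean leverage takes the place of dimension.

## 1 Introduction

A good preconditioner does not by itself make a stochastic method fast. If a few components carry the curvature in some direction, a small uniform sample will miss them.

The PROMISE analysis of Frangella et al. (2023) measures this effect by the *Hessian dissimilarity* $\tau_\star$. With a preconditioner of constant quality, their bound for SketchySVRG is
$$O\big((n+\tau_\star\mathfrak q_{\max})\log(1/\epsilon)\big)$$
gradient queries. Here $\mathfrak q_{\max}$ is the quadratic regularity ratio formed with the least regular component. They attribute the factor $\tau_\star$ to uniform sampling and leave importance sampling to future work.

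The bound contains two maxima over components, and either one alone is easy to remove. Let $\kappa$ be the condition number of the preconditioned objective.

- Each component is $\tau_\star\kappa$-smooth, so SVRG (Johnson and Zhang, 2013) gives $n+\tau_\star\kappa$.
- Sampling by the leverages at the starting point (Xiao and Zhang, 2014) gives $n+\bar\tau\mathfrak q_{\max}$, where $\bar\tau$ is the mean leverage.

Neither argument helps when the important components change along the way. Then $\tau_\star$ and $\mathfrak q_{\max}$ can both be of order $n$, even though $\bar\tau=1$.

Can both maxima be removed, leaving a bound such as $n+\bar\tau\kappa$? We show that they can, but only if the leading term grows. When $\kappa\ge\bar\tau^2$, about $\bar\tau$ passes through the data are necessary. For large $n$, that many passes also suffice.

### 1.1 The problem

We consider
$$\min_{w\in\mathbb R^p}F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad I\preceq\nabla^2F\preceq\kappa I,$$
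where each $F_i$ is convex and twice continuously differentiable. We assume no regularity bound on individual components.

This normalization is the result of preconditioning. Suppose $F$ has quadratic regularity ratio $\mathfrak q$ and $P$ is a $\zeta$-spectral approximation of one Hessian. A linear change of variables then gives $\kappa=\frac{1+\zeta}{1-\zeta}\mathfrak q$. Conversely, the normalization implies $\mathfrak q\le\kappa^2$.

**Contributions.**

1. We define the mean Hessian dissimilarity $\bar\tau$. It is at most $\min\{\tau_\star,p\}$. For generalized linear models (GLMs), it is at most one plus an effective dimension, with no coherence factor.
2. We prove a lower bound of order $\min\{\bar\tau,\sqrt\kappa\}(1+\log(1/\epsilon)/\log n)$ passes for all randomized algorithms in high dimension. This rules out every guarantee of the form $\widetilde O((n+\mathrm{poly}(\bar\tau,\mathfrak q))\log(1/\epsilon))$.
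3. We give an algorithm that, given bounds on $\bar\tau$ and $\kappa$, uses $\widetilde O((n\bar\tau+\bar\tau^3\kappa)\log(1/\epsilon))$ queries. The lower bound is thus tight up to logarithms when $n\ge\bar\tau^2\kappa$.

### 1.2 Roadmap

Section 2 defines $\bar\tau$, and Section 3 describes the algorithm. Section 4 compares our results with earlier work. Section 5 states the theorems, constructs the hard instances, and gives the proofs.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $t^\pm=\max\{\pm t,0\}$. Norms are Euclidean or spectral, and $\lambda_1$ denotes the largest eigenvalue. The minimizer of $F$ is $w_\star$. An *$\epsilon$-solution* is a point with $F(w)-F(w_\star)\le\epsilon(F(0)-F(w_\star))$. A *pass* is $n$ queries. The symbols $\widetilde O$ and $\widetilde\Theta$ hide fixed powers of $\log(n\kappa)$, and no dependence on $p$ or $\epsilon$.

## 2 Mean Hessian dissimilarity

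Variance reduction uses gradient differences, which are integrals of Hessians. We therefore define leverage for averaged Hessians.

**Definition 1.** For a probability measure $\pi$ on $\mathbb R^p$, let
$$H_i^\pi=\int\nabla^2F_i\,d\pi,\qquad H^\pi=\frac1n\sum_iH_i^\pi,\qquad\tau_i(\pi)=\lambda_1\big((H^\pi)^{-1/2}H_i^\pi(H^\pi)^{-1/2}\big).$$
The *mean Hessian dissimilarity* is $\bar\tau=\sup_\pi\frac1n\sum_i\tau_i(\pi)$.

Replacing the mean by a maximum gives exactly $\tau_\star$, because the inequality $\nabla^2F_i\preceq\tau_\star\nabla^2F$ survives averaging. Both quantities are invariant under invertible affine changes of variables.

**Proposition 2 (Bounds on $\bar\tau$).**

1. Always $1\le\bar\tau\le\min\{\tau_\star,p\}$ and $\tau_\star\le n$.
2. Let $F_i(w)=\phi_i(a_i^Tw)+\frac\nu2\|w\|^2$ with $0\le\phi_i''\le B$, and let $A$ have rows $a_i^T$. Then
$$\bar\tau\le1+\operatorname{tr}\big(A^TA(A^TA+\tfrac{n\nu}BI)^{-1}\big).$$
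3. For the smoothed geometric median, $F_i(w)=\sqrt{\delta^2+\|w-a_i\|^2}+\frac\nu2\|w\|^2$, we have $\bar\tau\le3$.

*Proof.* Fix $\pi$ and drop it from the notation. Item 1 follows from $H\preceq(\frac1n\sum_i\tau_i)H$, from $\tau_i\le\operatorname{tr}(H^{-1}H_i)$, and from $H_i\preceq nH$.

In item 2, $H_i=b_ia_ia_i^T+\nu I$ with $b_i\in[0,B]$, so $\tau_i\le1+b_ia_i^TH^{-1}a_i$. The mean of the last term is $\operatorname{tr}(K(K+\nu I)^{-1})$, where $K=H-\nu I\preceq BA^TA/n$.

In item 3, $H_i=\alpha_iI-N_i$ with $N_i\succeq0$ and $\operatorname{tr}N_i\le\alpha_i$. Let $\alpha$ be the mean of the $\alpha_i$. At most one eigenvalue of $H$ lies below $\alpha/2$. Hence $H^{-1}\preceq\frac2\alpha I+vv^T/(v^THv)$, where $v$ is a bottom unit eigenvector. It follows that $\tau_i\le2\alpha_i/\alpha+v^TH_iv/v^THv$, and the right side has mean $3$. ∎

A small $\bar\tau$ does not mean that one sampling distribution works everywhere. Take $p=1$ and $F_i''=1+n(\kappa-1)b_i$, where the $b_i$ are bumps of height one with disjoint supports. Then $\bar\tau=1$. Yet for $\kappa\ge2$, every component has leverage at least $n/2$ somewhere.

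## 3 Algorithms

The algorithm has two parts. Zoom halves an upper bound on $\langle\nabla F(w),w-w_\star\rangle$ by solving logarithmically many subproblems. Reweight solves each subproblem while learning a sampling distribution. Both are given $\kappa$ and a bound $\tau\in[\bar\tau,n]$.

**Hyperparameters.** With $C$ a sufficiently large absolute constant, set
$$L=\lceil\log_2(64n\kappa)\rceil,\quad\eta=\frac1{52L},\quad m=\lceil C\tau L^{11}\rceil,\quad R=\lceil640mL/\eta^2\rceil,$$
$$\sigma_g^2=C\kappa R,\quad N=\lceil9\sigma_g^2/\eta^6\rceil,\quad b_g=\lceil CR\eta^{-2}\log(N/\eta)\rceil.$$

### 3.1 Zoom

The input is a point $w$ and a number $\Delta\ge\langle\nabla F(w),w-w_\star\rangle$. Replace $F_i$ by $x\mapsto F_i(w+\sqrt\Delta\,x)/\Delta$, so that $w=0$ and $\Delta=1$. Define
$$g_i(x)=\tfrac1n\big(F_i(x)-F_i(0)-\langle\nabla F_i(0),x\rangle\big),\qquad\ell(x)=-\langle\nabla F(0),x\rangle.$$
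Write $g_U=\sum_{i\in U}g_i$ and $g=g_{[n]}$. Let $f=g-\ell=F-F(0)$, and let
$$W=\{x:\|x\|\le1,\ 0\le\ell(x)\le1\}.$$

> **Algorithm 1: Zoom.** Set $h_i^0=g_i$ and $\bar y_0=0$. For $j=0,\dots,L-1$:
>
> 1. Let $\Psi_j=\sum_ih_i^j-\ell$ and $\beta_j=2-13\eta j$.
> 2. Use Reweight to compute an approximate minimizer $y_j$ of $\Psi_j$ over $K_j=\{x\in W:g(x)\le\beta_j\}$.
> 3. Set $h_i^{j+1}(x)=2h_i^j\big(\frac{y_j+x}2\big)-h_i^j(y_j)$ and $\bar y_{j+1}=(1-2^{-j-1})^{-1}\sum_{l\le j}2^{-l-1}y_l$.
>
> Return $\bar y_L$, in the original coordinates.

**Explanation of algorithm.** Each level magnifies the objective around the last solution, which halves its curvature. Convexity gives $h_i^j\le g_i$, and induction gives
$$h_i^j(x)=2^j\Big[g_i\big((1-2^{-j})\bar y_j+2^{-j}x\big)-\sum_{l<j}2^{-l-1}h_i^l(y_l)\Big].\tag{1}$$
After one pass per level to store the constants, evaluating $h_i^j$ and its gradient takes $O(1)$ queries.

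### 3.2 Reweight

Drop the index $j$. Each component has a *cap* $c_i>0$ and is sampled with probability $c_i/Z$, where $Z=\sum_ic_i$. For $x\in W$, the components that exceed their caps form the sets
$$\mathcal T^+(x)=\{i:g_i(x)>c_i\},\qquad\mathcal T(x)=\mathcal T^+(x)\cup\{i:h_i(x)<-c_i\}.$$
We monitor three sums, each with $i$th term in $[0,c_i]$:
$$M(x)=\sum_i\min\{g_i(x),c_i\},\quad M_+(x)=\sum_{i\notin\mathcal T^+(x)}h_i(x)^+,\quad M_-(x)=\sum_{i\notin\mathcal T^+(x)}\min\{h_i(x)^-,c_i\}.$$
The *score* of $x$ is $Q(x)=M_+(x)-\min\{M_-(x),5\}-\ell(x)$. To *estimate* a sum, we average $b_g$ fresh independent importance samples of it.

> **Algorithm 2: Reweight.** Set $c_i=g_i(\bar y)+1/n$. For rounds $t=1,\dots,R$:
>
> 1. From $x=0$, take $N$ projected gradient steps on $W$ with stepsize $1/(\sigma_g\sqrt N)$. At each iterate, estimate $M,M_+,M_-$ and truncate the estimates at $5$.
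>    - If the estimate of $M$ is at most $\beta+3\eta$, *accept* the iterate. Use an estimate of $\sum_{i\notin\mathcal T(x)}\nabla h_i(x)-\nabla\ell$ as the gradient.
>    - Otherwise use an estimate of $\sum_i\omega_i\nabla g_i(x)$, where $\omega_i=\min\{1,c_i/g_i(x)\}$.
> 2. Let $x_t$ be the accepted iterate with the least estimated score, or $0$ if none was accepted. Let $x_t'$ be a uniformly random iterate of this round.
> 3. Use full passes to compute two sets. Let $\mathcal T_t=\mathcal T^+(x_t)$ if $M(x_t)\le3$. Let $\mathcal T_t'=\mathcal T(x_t')$ if the caps in that set sum to at most $8$. A set whose condition fails is empty.
> 4. Double $c_i$ for each $i\in\mathcal T_t\cup\mathcal T_t'$.
>
> Using full passes and the center-of-gravity method, minimize $\Psi$ over $\operatorname{conv}\{0,x_1,\dots,x_R\}$ subject to $g\le\beta+5\eta$. Return a point with error at most $\eta$ in both the objective and the constraint.

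**Explanation of algorithm.** A round aims for a point that would be nearly optimal if the components exceeding their caps were absent. Every such point may be poor for the full objective. The analysis shows that some convex combination of them is nearly optimal.

## 4 Related work

**Preconditioning and importance sampling.** The maximum dissimilarity appears in PROMISE and in its proximal extension (Sun et al., 2025). Garg et al. (2024) instead assume a uniform smoothness bound on the components.

Leverage score sampling removes the maximum for least squares (Dereziński, 2022), and for GLMs whose losses have curvature bounded above and below (Agarwal et al., 2020). In both cases one distribution serves throughout. Adaptive distributions are studied by Vainsencher et al. (2015) and Zhao et al. (2022). To our knowledge, no earlier result bounds the number of passes in terms of mean leverage.

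**Lower bounds.** Arjevani and Shamir (2017) assign the links of a chain to random components, a device also used by Zhou (2026). Woodworth and Srebro (2016) use random directions and flat regions to handle all randomized algorithms. One stage of our instance combines these ideas. Nested rescaled copies of a hard problem go back to Nemirovski and Yudin (1983). What we add is a way to nest arbitrarily many stages without increasing $\bar\tau$.

The recent second-order bounds of Tsedenov and Kovalev (2026) and Zhang et al. (2026) concern smoothness of the Hessians rather than dissimilarity.

**Constraint sampling.** Doubling the weights of violated components is the idea of Clarkson (1995). Switching between objective and constraint steps is due to Polyak (1967). Clarkson's bounds depend on the dimension, as do sparsifiers for sums of norms (Jambulapati et al., 2023). For the geometric median, the specialized method of Cohen et al. (2016) is faster than ours.

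**Relation to this work.** Table 1 compares the guarantees. When only $\bar\tau$ and $\kappa$ are bounded, none of the earlier rows improves on $n\sqrt\kappa$ in the worst case.

| Method | Queries per factor of $\log(1/\epsilon)$, up to logarithms |
|---|---|
| SketchySVRG | $n+\tau_\star\mathfrak q_{\max}$ |
| SVRG with fixed importance sampling | $n+\bar\tau\mathfrak q_{\max}$ |
| Preconditioned Katyusha (Allen-Zhu, 2018) | $n+\sqrt{n\tau_\star\kappa}$ |
| Accelerated gradient (Nesterov, 2018) | $n\sqrt\kappa$ |
| Center of gravity | $np$ |
| **Upper bound (Corollary 6)** | $n\bar\tau+\bar\tau^2\sqrt{n\kappa}$ |
| **Lower bound (Theorem 3)** | $n\min\{\bar\tau,\sqrt\kappa\}$ |

*Table 1: Global query bounds.*

## 5 Theory

### 5.1 Assumptions

**Assumption 1.** Each $F_i$ is convex and twice continuously differentiable, and $I\preceq\nabla^2F\preceq\kappa I$.

**Assumption 2.** $\bar\tau\le\tau$, where $1\le\tau\le n$.

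In the lower bound, a query $(i,w)$ returns the value and all derivatives of $F_i$ at $w$. The algorithm may choose indices and points in any adaptive, randomized way. The upper bounds use only values and gradients.

### 5.2 Main results

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $35\le\tau\le n$, $\kappa\ge152$, and $0<\epsilon\le1/300$, and let $p$ be sufficiently large. Consider any randomized algorithm that makes at most
$$c\,n\min\{\tau,\sqrt\kappa\}\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)$$
queries. On some instance satisfying Assumptions 1 and 2, it fails to return an $\epsilon$-solution with probability at least $2/3$. The components of this instance are infinitely differentiable and $1$-strongly convex.

The theorem covers every way of building preconditioners or sampling weights from component derivatives, provided those derivatives are counted as queries.

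**Theorem 4 (Upper bound).** Under Assumptions 1 and 2, for $0<\epsilon\le1/2$, repeated calls to Zoom return an $\epsilon$-solution after an expected
$$\widetilde O\big((n\tau+\tau^3\kappa)\log(1/\epsilon)\big)$$
queries.

Accelerated gradient descent uses $O(n\sqrt\kappa\log(1/\epsilon))$ queries. Combining this with the two theorems gives the optimal rate.

**Corollary 5 (Optimal number of passes).** In the parameter range of Theorem 3, suppose $n\ge\tau^2\kappa$ or $\tau\ge\sqrt\kappa$. Then the dimension-free randomized query complexity is
$$\widetilde\Theta\big(n\min\{\tau,\sqrt\kappa\}\log(1/\epsilon)\big).$$

For smaller $n$, acceleration improves the second term of Theorem 4.

**Corollary 6 (Acceleration).** Under the hypotheses of Theorem 4, an expected $\widetilde O\big((n\tau+\tau^2\sqrt{n\kappa})\log(1/\epsilon)\big)$ queries reduce the expected suboptimality by a factor $\epsilon$.

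*Proof.* If $\tau^2>n$, use accelerated gradient descent.

Otherwise we use the following result of Frostig et al. (2015). For $1$-strongly convex $F$ and $\lambda\ge2$, it suffices to solve $O(\sqrt\lambda\log(1/\epsilon))$ problems of the form $\min_wF(w)+\frac\lambda2\|w-y\|^2$, each to relative accuracy $1/\mathrm{poly}(\lambda)$ starting from $y$.

Take $\lambda=\max\{2,\kappa\tau^2/n\}$. Each problem has condition number at most $1+n/\tau^2$. Its mean dissimilarity is at most $\tau+1$, because $H_i^\pi+\lambda I\preceq(\tau_i(\pi)+1)(H^\pi+\lambda I)$. Theorem 4 solves it with $\widetilde O(n\tau)$ queries. ∎

### 5.3 Proof of the lower bound

The instance has $S$ stages, each a chain of $T$ links. Every link belongs to a random component, which takes about a pass to find. The stages live in nested balls, and at any point only one stage has a nonzero Hessian. This keeps $\bar\tau$ of order $T$, although there are $ST$ links.

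#### 5.3.1 The hard instance

Set
$$T=\Big\lfloor\min\Big\{\frac\tau{35},\sqrt{\frac\kappa{152}}\Big\}\Big\rfloor,\quad\mu=\frac1{4T^2},\quad\gamma=\frac1{8T},\quad\varsigma=\frac\mu{16n},\quad\theta=\frac{c_0}{n^2T^6},$$
where $c_0$ is a small absolute constant. For $j\in[T]$, let $s_j^\circ=2T-j$ and $u_j=(T+1-j)/T$.

We use smooth functions $\phi,\psi_1,\dots,\psi_T$ that vanish on $(-\infty,0]$. They are specified by their second derivatives.

- On $(\frac14,\frac34)$, $\phi''$ lies in $[0,4]$ and has integral $1$. On $(2,2+2/\varsigma)$, it lies in $[-\varsigma,0]$ and has integral $-1$. Elsewhere it vanishes.
- On $(\gamma,s_j^\circ-\gamma)$, $\psi_j''$ lies in $[0,1-\mu]$ and has integral $s_j^\circ-1/T$. On $(s_j^\circ+\gamma,8T)$, it lies in $[-1,0]$ and has the opposite integral. Elsewhere it vanishes.

The second choice is possible because $\mu s_j^\circ+2\gamma<1/T$. These functions satisfy
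$$0\le\phi'\le1,\qquad0\le\phi\le4/\varsigma,\qquad|\psi_j'|\le2T,\qquad|\psi_j|\le16T^2.$$

For $a\in[S]$ and $j\in[T]$, let the vectors $v_{aj}$ form a uniformly random orthonormal family in $\mathbb R^p$. Independently, draw i.i.d. uniform *owners* $o_{aj}\in[n]$. Let $V_a$ have columns $v_{a1},\dots,v_{aT}$, and put
$$r_a=\theta^a,\qquad z_a=\sum_{b<a}r_bV_bs^\circ,\qquad\mathcal B_a=\{w:\|w-z_a\|\le\gamma r_{a-1}\}.$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Let $\Gamma_a(w)=\chi(\|w-z_a\|/(\gamma r_{a-1}))$. For small $c_0$, we have $\Gamma_a=1$ on a neighborhood of $\mathcal B_{a+1}$.

With the convention $s_0=2T$, define
$$\Phi_{ai}(s)=-\sum_{j=1}^T\psi_j(s_j)+n\sum_{j:\,o_{aj}=i}u_j\,\phi(s_{j-1}-s_j),$$
$$F_i(w)=\tfrac12\|w\|^2+\sum_{a=1}^Sr_a^2\,\Gamma_a(w)\,\Phi_{ai}(V_a^Tw/r_a).$$

#### 5.3.2 Preliminary lemmas

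**Lemma 7 (Regularity).** We have $\nabla^2F_i\succeq\frac\mu2I$, $\nabla^2F\preceq19I$, and $\bar\tau\le35T$. Hence the instance satisfies Assumptions 1 and 2 after multiplication by $2/\mu$.

*Proof.* Let $a=a(w)$ be the largest index in $[S]$ with $w\in\mathcal B_a$. If there is none, all Hessians at $w$ equal $I$.

Stages after $a$ vanish near $w$. For a stage $b<a$, we have $\Gamma_b=1$ near $w$ and $\|V_b^Tw/r_b-s^\circ\|\le\gamma$. All the second derivatives $\psi_j''$ and $\phi''$ of that stage therefore vanish at $w$. Only stage $a$ contributes to the Hessian.

Let $d_{aj}=v_{a,j-1}-v_{aj}$, with $v_{a0}=0$. Then
$$\nabla^2F_i(w)=D(w)+n\sum_{j:\,o_{aj}=i}b_{aj}(w)\,d_{aj}d_{aj}^T+E_i(w),$$
where
$$D=I-\Gamma_a\sum_j\psi_j''\,v_{aj}v_{aj}^T,\qquad b_{aj}=\Gamma_au_j(\phi'')^+\in[0,4].$$
Note that $\mu I\preceq D\preceq2I$ and $\|\sum_jd_{aj}d_{aj}^T\|\le4$.

The remainder $E_i$ has two parts. The negative part of $\phi''$ contributes norm at most $4n\varsigma=\mu/4$. Derivatives of $\Gamma_a$ contribute
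$$O\big((\theta/\gamma)\sup(|\Phi_{ai}|+\|\nabla\Phi_{ai}\|)\big)=O(\theta n^2T^4),$$
which is at most $\mu/4$ for small $c_0$. Thus $\|E_i\|\le\mu/2$, and both Hessian bounds follow.

Now fix $\pi$, and use bars for $\pi$-averages. Set $b_{aj}(w)=0$ when $a\ne a(w)$, and let $\pi_a=\pi\{a(w)=a\}$. We have
$$H^\pi\succeq\tfrac12\bar D+\sum_{a,j}\bar b_{aj}d_{aj}d_{aj}^T,\qquad H_i^\pi\preceq\tfrac32\bar D+n\sum_{(a,j):\,o_{aj}=i}\bar b_{aj}d_{aj}d_{aj}^T.$$
Consequently,
$$\frac1n\sum_i\tau_i(\pi)\le3+\sum_{a,j}\bar b_{aj}\,d_{aj}^T(H^\pi)^{-1}d_{aj}.$$

Every summand is at most $1$. If $\pi_a\le\frac12$, each $v_{aj}$ is an eigenvector of $\bar D$ with eigenvalue at least $\frac12$, so the summand is at most $4\pi_a\cdot8$. The bound $32\pi_a$ therefore holds for every $a$. Summing gives $\bar\tau\le3+32T\le35T$. ∎

Number the pairs $(a,j)$ lexicographically by $l\in[ST]$, and write $v_l$ and $o_l$ accordingly. Let $F_i^{[l]}$ be $F_i$ with all $\psi$-terms and links numbered above $l$ deleted. It depends only on the first $l$ directions and owners. Call $w$ *$l$-blind* if $\|w\|>1$, or if $|\langle v_k,w\rangle|<\gamma r_S$ for all $k>l$.

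**Lemma 8 (Blind points).** Let $l<ST$ and let $w$ be $l$-blind.

1. Near $w$, $F_i=F_i^{[l+1]}$. If $i\ne o_{l+1}$, then also $F_i=F_i^{[l]}$ near $w$.
2. If $l<ST/2$, then $F(w)-F(w_\star)\ge\frac1{256}\theta^{2(S-1)}\big(F(0)-F(w_\star)\big)$.

*Proof.* If $\|w\|>1$, every stage vanishes near $w$. Otherwise let $(a,j)$ be pair number $l+1$. For $b>a$,
$$|\langle v_{aT},w-z_b\rangle|>(T-\gamma)r_a>\gamma r_{b-1},$$
so stage $b$ vanishes near $w$. In stage $a$, the coordinates $s_j,\dots,s_T$ have magnitude below $\gamma$. Hence $\psi_j,\dots,\psi_T$ and links $j+1,\dots,T$ vanish near $w$. This proves item 1.

For item 2, note that every $\Gamma_a$ equals $1$ near $z_{S+1}$. With $u_{T+1}=0$, the derivative of $F$ at that point along $v_{aj}$ is
$$r_a\big(s_j^\circ-\psi_j'(s_j^\circ)-u_j+u_{j+1}\big)=0.$$
Thus $w_\star=z_{S+1}$. Since $\psi_j(s)\le s^2/2$ and $\phi\ge0$, we have $F(w_\star)\ge0$. Also $F(0)=r_1^2\phi(2T)\le2Tr_1^2$.

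At least $T/2$ directions of stage $S$ are numbered above $l$. Blindness therefore gives $\|w-w_\star\|^2\ge\frac T2(Tr_S/2)^2$. This also holds when $\|w\|>1$, since $\|w_\star\|\le\gamma$. By $\frac\mu2$-strong convexity, $F(w)-F(w_\star)\ge Tr_S^2/128$. ∎

#### 5.3.3 Proof of Theorem 3

Take
$$S=1+\Big\lfloor\frac{\log(1/(300\epsilon))}{2\log(1/\theta)}\Big\rfloor.$$
Then $\theta^{2(S-1)}\ge300\epsilon$. Since $T\le n$, we also have $S=\Omega(1+\log(1/\epsilon)/\log n)$. It suffices to show that an algorithm with at most $nST/64$ queries fails.

Run the algorithm against a simulated oracle with a counter $l$, initially $0$. On a query $(i,w)$, the oracle increments $l$ if $i=o_{l+1}$. It then answers according to $F_i^{[l]}$.

Given the simulated history, each $v_k$ with $k>l$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_l$. For $\|w\|\le1$, spherical concentration gives
$$\mathbb P\big(|\langle v_k,w\rangle|\ge\gamma r_S\big)\le2\exp\big(-(p-ST)\gamma^2r_S^2/2\big).$$
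For large $p$, with probability at least $0.99$, every query and the output are blind for the counter value at which they are made. On that event, Lemma 8 shows that the simulated and real runs coincide.

The simulated answers do not depend on $o_{l+1}$ until that component is queried at counter value $l$. So the counter leaves any given value within $n/16$ queries with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$, fewer than $ST/4$ increments are this fast. The budget allows fewer than $ST/4$ slower increments.

Hence, with probability at least $0.74$, the real output is $l$-blind for some $l<ST/2$. By Lemma 8 it is not an $\epsilon$-solution. Averaging over the random instance gives a fixed instance with at least this failure probability. ∎

### 5.4 Proof of the upper bound

#### 5.4.1 Notation

We use the normalization of Section 3.1 and write $x_\star$ for the minimizer of $f$. The input condition reads $\ell(x_\star)\le1$. Together with strong convexity and $f(x_\star)\le0$, it gives
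$$x_\star\in W,\qquad g(x_\star)\le1,\qquad f(x_\star)\ge-1.$$
Each $g_i$ is convex and nonnegative, and it vanishes at $0$ together with its gradient.

We say level $j$ *succeeds* if $y_j\in W$ satisfies
$$g(y_j)\le\beta_j+13\eta,\qquad\Psi_j(y_j)\le\min_{K_j}\Psi_j+13\eta.\tag{2}$$

#### 5.4.2 Preliminary lemmas

Helly's theorem says that if $m>p+1$ convex sets in $\mathbb R^p$ have a common point whenever one set is left out, then all of them do. Our key lemma is an approximate version for sums, with $\tau$ in place of $p$.

**Lemma 9 (A Helly-type lemma).** Let $x_1,\dots,x_m$ lie in the unit ball. Let $\mathcal T_1,\dots,\mathcal T_m\subseteq[n]$ have union $U$, with no index in more than $L$ of the sets. Put $\eta'=\eta^2/10$, and suppose that for every $t$,
$$g_{[n]\setminus U}(x_t)\le3,\qquad g_{U\setminus\mathcal T_t}(x_t)\le\eta'.$$
Then there is $z\in\mathbb R_+^m$ with $\sum_tz_t=1-\eta$ and $g_U(\sum_tz_tx_t)\le\eta$.

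*Proof.* **Step 1: a random perturbation.** Let $\sigma=\eta/(4\log(2\kappa m/\eta'))$. Let $Y\in\mathbb R^m$ be a standard Brownian motion stopped at an independent exponential time of mean $2\sigma^2$. Each $Y_t$ has a Laplace law, with $\mathbb P(|Y_t|>y)=e^{-y/\sigma}$. For $\varphi\in C^2$ with bounded Hessian, Itô's formula gives
$$\sigma^2\,\mathbb E\operatorname{tr}\nabla^2\varphi(Y)=\mathbb E\varphi(Y)-\varphi(0).\tag{3}$$
Let $\mathcal E=\{\|Y\|_\infty\le\eta/4\}$. A union bound and the memoryless property give
$$\kappa\,\mathbb E\big[(1+\|Y\|_\infty)^2\mathbf 1_{\mathcal E^c}\big]\le\kappa m\,e^{-\eta/(4\sigma)}\,\mathbb E\big(1+\tfrac\eta4+|Y_1|\big)^2\le\eta'.\tag{4}$$

**Step 2: the weights.** Write $X=\sum_tz_t(1+Y_t)x_t$. Choose $z$ to minimize
$$\mathbb Eg_U(X)-\frac\eta m\sum_t\log z_t\quad\text{over}\quad z>0,\ \ \sum_tz_t\le1-\eta.$$
For some multiplier $\lambda\ge0$, optimality gives
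$$z_t\,\mathbb E\big[(1+Y_t)\langle\nabla g_U(X),x_t\rangle\big]=\frac\eta m-\lambda z_t.\tag{5}$$
Summing over $t$ and using convexity,
$$g_U(\mathbb EX)\le\mathbb Eg_U(X)\le\mathbb E\langle\nabla g_U(X),X\rangle\le\eta.\tag{6}$$
If $\sum_tz_t=1-\eta$, we are done. Suppose not, so that $\lambda=0$.

**Step 3: the averaged Hessian.** On $\mathcal E$, the point $X$ lies in $\operatorname{conv}\{0,x_1,\dots,x_m\}$, so $g_{[n]\setminus U}(X)\le3$. In general $\|X\|\le1+\|Y\|_\infty$. Hence (4) and (6) give $\mathbb Eg(X)\le4$.

Let $\pi$ be the law of $\rho X$, where $\rho$ is uniform on $[0,1]$ and independent of $Y$. Define
$$e_t=\mathbb E\langle\nabla g_{\mathcal T_t}(X),X\rangle,\qquad a_t=\frac1n\sum_{i\in\mathcal T_t}\tau_i(\pi),\qquad q_t=z_t^2\,x_t^TH^\pi x_t.$$
The overlap bound gives $\sum_te_t\le L\eta$ and $\sum_ta_t\le L\tau$.

For fixed $\rho$, apply (3) to $g(\rho X)$ as a function of $Y$. Since $g\ge0$ and $g(\rho X)\le\rho g(X)$,
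$$\sum_tz_t^2\,\mathbb E\big[x_t^T\nabla^2g(\rho X)x_t\big]\le\frac4{\sigma^2\rho}.$$
The left side is also at most $\kappa$. Integrating over $\rho$, with a split at $1/\kappa$, gives $\sum_tq_t\le5L/\sigma^2$.

Now $\nabla g_{\mathcal T_t}(X)=\int_0^1\nabla^2g_{\mathcal T_t}(\rho X)X\,d\rho$, and the $\pi$-average of $\nabla^2g_{\mathcal T_t}$ is at most $a_tH^\pi$. By Cauchy–Schwarz,
$$D_t:=z_t\,\mathbb E|\langle\nabla g_{\mathcal T_t}(X),x_t\rangle|\le\sqrt{e_ta_tq_t}.\tag{7}$$

**Step 4: the contradiction.** For the other components of $U$, convexity gives
$$\langle\nabla g_{U\setminus\mathcal T_t}(X),x_t\rangle\le\eta'+\langle\nabla g_U(X),X\rangle.$$
Use this in (5) on $\mathcal E$, and use (4) off $\mathcal E$. With (6), we obtain
$$\frac\eta m\le\Big(1+\frac\eta4\Big)\big(D_t+z_t(\eta'+\eta)\big)+z_t\eta'\le2D_t+\eta\Big(1+\frac\eta2\Big)z_t.$$
This remains true with $2D_t$ replaced by $\min\{2D_t,\eta/m\}$, which is at most $(4D_t^2\eta/m)^{1/3}$.

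Sum over $t$ and use $(1+\frac\eta2)(1-\eta)\le1-\frac\eta2$. By (7) and Hölder's inequality,
$$\frac{\eta^2}2\le\Big(\frac{4\eta}m\Big)^{1/3}\sum_t(e_ta_tq_t)^{1/3}\le\Big(\frac{20\eta^2\tau L^3}{m\sigma^2}\Big)^{1/3}.$$
Thus $m\le2560\,\tau L^3\eta^{-6}\log^2(20\kappa m/\eta^2)$. Since $\tau\le n$, the right side is $O(\tau L^9(L+\log C)^2)$. This contradicts $m\ge C\tau L^{11}$ for large $C$. ∎

The next lemma explains why sampling by function values controls the variance of gradients.

**Lemma 10 (Variance bound).** If $\|x\|\le1$, then
$$\sum_i\frac{\|\nabla g_i(x)\|^2}{g_i(x)+1/n}\le\tau\kappa L.$$

*Proof.* Let $G_i(s)=\nabla^2g_i(sx)$ and $\xi=1/(n\kappa)$. Then $\nabla g_i(x)=\int_0^1G_ix\,ds$ and $g_i(x)=\int_0^1(1-s)x^TG_ix\,ds$. By Cauchy–Schwarz,
$$\|\nabla g_i(x)\|^2\le\int_0^1\frac{\|G_i\|}{1-s+\xi}\,ds\cdot\int_0^1(1-s+\xi)\,x^TG_ix\,ds.$$
The second factor is at most $g_i(x)+1/n$. Assumption 2, applied to point masses, gives $\sum_i\|G_i(s)\|\le\tau\kappa$. The first factors therefore sum to at most $\tau\kappa\log(1+n\kappa)\le\tau\kappa L$. ∎

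We now analyze one call to Reweight. Let $u$ minimize $\Psi$ over $K$, and put $\Psi_\star=\Psi(u)$. The next two lemmas assume
$$\beta\in[1,2],\qquad\Psi_\star\in[-2,0],\qquad\bar y\in W,\qquad g(\bar y)\le3.\tag{8}$$
Lemma 13 verifies these conditions. Call round $t$ *good* if, with the caps of that round,
$$M(x_t)\le\beta+4\eta\qquad\text{and}\qquad Q(x_t)\le\Psi_\star+8\eta.$$

**Lemma 11 (Most rounds are good).** Assume (8). Each cap is doubled at most $L$ times. With probability at least $1-6\eta^2$, at least $R/2$ rounds are good.

*Proof.* **Caps.** Define $\delta(\mathcal T)=\sum_{i\in\mathcal T}h_i(u)^-$. Since $h_i\le g_i$ and $g_i\ge0$,
$$\delta([n])\le\sum_i\big(g_i(u)-h_i(u)\big)=f(u)-\Psi_\star\le4.$$
On $W$ we have $g_i\le\kappa$. By (1), we also have $\|\nabla h_i\|\le\kappa$ there, so $h_i\ge-6\kappa$. A cap starts at $1/n$ or more and is doubled only while it is below $6\kappa$. It is therefore doubled at most $L$ times, and
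$$\sum_t\delta(\mathcal T_t')\le4L.\tag{9}$$
Initially $Z\le4$, and each round adds at most $3+8$. Hence $Z\le15R$ throughout.

**Estimates.** A single importance sample of $M$, $M_+$, or $M_-$ lies in $[0,Z]$. By Chernoff's bounds, a truncated estimate is within $\eta$ of the sum truncated at $5$, except with probability $2\exp(-b_g\eta^2/(11Z))$. All such estimates in a round are thus accurate with probability at least $1-\eta^2$.

**Regret.** Let $x^s$ be iterate $s$ of a round. Let $v^s$ be the vector whose estimate $\hat v^s$ serves as its gradient. Apart from $\nabla\ell$, this vector has the form $\sum_i\omega_i\nabla g_i(x)$ with
$$\|x\|\le1,\qquad\omega_i\in[0,1],\qquad\omega_ig_i(x)\le c_i.$$
For accepted iterates, this follows from (1), convexity, and $c_i\ge g_i(\bar y)$.

The function $\sum_i\omega_ig_i$ is nonnegative and $\kappa$-smooth, so its gradient at $x$ has squared norm at most $2\kappa Z$. Also $\|\nabla\ell\|^2\le2\kappa$. Since $\omega_i^2(g_i(x)+1/n)\le2c_i$, Lemma 10 bounds the variance of $\hat v^s$ by $2\tau\kappa LZ/b_g$. Hence $\mathbb E\|\hat v^s\|^2\le\sigma_g^2$.

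Put $\mathcal V_s=\langle v^s,x^s-u\rangle$. Projected gradient descent with stepsize $\alpha$ satisfies
$$\sum_s\langle\hat v^s,x^s-u\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_s\|\hat v^s\|^2.$$
The martingale $\sum_s\langle v^s-\hat v^s,x^s-u\rangle$ has second moment at most $4N\sigma_g^2$. Therefore
$$\mathbb E\Big(\frac1N\sum_s\mathcal V_s\Big)^+\le\frac{3\sigma_g}{\sqrt N}\le\eta^3.$$
So $\frac1N\sum_s\mathcal V_s\le\eta$ with probability at least $1-\eta^2$.

**Rounds that are not good.** Suppose the estimates are accurate and this regret bound holds, but the round is not good.

If $x^s$ is not accepted, convexity gives $\mathcal V_s\ge M(x^s)-g(u)\ge2\eta$.

If $x^s$ is accepted, then $M_+(x^s)\le M(x^s)\le\beta+4\eta\le3$, and its score is estimated within $2\eta$. We must have $Q(x^s)>\Psi_\star+4\eta$, or the round would be good. As $\Psi_\star\ge-2$ and $\ell\ge0$ on $W$, this forces $M_-(x^s)<5$. The caps in $\mathcal T(x^s)$ therefore sum to at most $M+M_-\le8$. By convexity,
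$$\mathcal V_s\ge\sum_{i\notin\mathcal T(x^s)}\big(h_i(x^s)-h_i(u)\big)-\ell(x^s)+\ell(u)\ge Q(x^s)-\Psi_\star-\delta(\mathcal T(x^s))\ge2\eta-\delta(\mathcal T(x^s)).$$

Averaging the two cases over $s$ shows that, given the iterates, $\delta(\mathcal T_t')$ has expectation at least $\eta$. By (9), the expected number of such rounds is at most $4L/\eta$.

The expected number of rounds that are not good is thus at most $2\eta^2R+4L/\eta\le3\eta^2R$. Markov's inequality completes the proof. ∎

**Lemma 12 (One level).** Assume (8). Then Reweight achieves (2) with probability at least $1-6\eta^2$. Whether or not (8) holds, it uses $\widetilde O(n\tau+\tau^3\kappa)$ queries.

*Proof.* Suppose at least $R/2$ rounds are good. For a good round $t$ and $i\notin\mathcal T_t$, use the caps of that round to define
$$\tilde h_{it}=h_i(x_t)^+-\min\{1,5/M_-(x_t)\}\cdot\min\{h_i(x_t)^-,c_i\}.$$
Then $\tilde h_{it}\ge h_i(x_t)$, and
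$$\sum_{i\notin\mathcal T_t}\tilde h_{it}-\ell(x_t)=Q(x_t),\qquad\sum_{i\notin\mathcal T_t}\big(g_i(x_t)+\tilde h_{it}^-\big)\le8.$$

Choose $2m$ good rounds uniformly at random, and let $U$ be the union of their sets $\mathcal T_t$. Given that $t$ is chosen, each $i\notin\mathcal T_t$ lies in $U$ with probability at most $4mL/R\le\eta'/16$. Hence
$$\sum_{i\in U\setminus\mathcal T_t}\big(g_i(x_t)+\tilde h_{it}^-\big)\le\eta'\tag{10}$$
holds with conditional probability at least $1/2$. Some choice therefore contains $m$ rounds that satisfy (10). Keep only those, and shrink $U$ accordingly.

Lemma 9 now gives $x=\sum_tz_tx_t$ with $\sum_tz_t=1-\eta$ and $g_U(x)\le\eta$. Apply convexity to the components outside $U$, placing the remaining weight $\eta$ on the origin. This gives $g(x)\le\beta+5\eta$. Since $h_i\le g_i$ and $h_i(0)\le0$, it also gives
$$\Psi(x)\le g_U(x)+\sum_tz_t\Big(\sum_{i\notin U}\tilde h_{it}-\ell(x_t)\Big)\le\eta+(1-\eta)(\Psi_\star+8\eta+\eta')\le\Psi_\star+12\eta.$$

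For the last step of Reweight we use a classical result (Nemirovski and Yudin, 1983). Consider a feasible convex program on a convex body in $\mathbb R^R$, whose objective and constraint each vary by at most $V$. The center-of-gravity method reaches error $\eta$ in both after $O(R\log(V/\eta))$ first-order evaluations.

Here the body is the simplex of coefficients and $V=O(\kappa)$. The point $x$ is feasible, so the output satisfies (2).

The query count is $O(R(n+Nb_g)+nR\log(\kappa/\eta))$. This is $\widetilde O(n\tau+\tau^3\kappa)$, because $R$ and $b_g$ are $\widetilde O(\tau)$ and $N=\widetilde O(\tau\kappa)$. ∎

**Lemma 13 (Contraction).** If levels $0,\dots,j-1$ succeed, then (8) holds at level $j$. If all $L$ levels succeed, then
$$\langle\nabla f(\bar y_L),\bar y_L-x_\star\rangle\le\tfrac12.$$

*Proof.* Let $\varepsilon_0=13\eta=1/(4L)$. Define $\Psi_L$ and $K_L$ as in Algorithm 1. For $j\le L$, we have $x_\star\in K_j$ and $\Psi_j\le f$, so $\min_{K_j}\Psi_j\le f(x_\star)\le0$.

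Suppose level $j$ succeeds, and let $x\in K_{j+1}$. Then $(y_j+x)/2\in K_j$, so
$$\Psi_{j+1}(x)=2\Psi_j\Big(\frac{y_j+x}2\Big)-\Psi_j(y_j)\ge\min_{K_j}\Psi_j-\varepsilon_0.$$
By induction, $\min_{K_j}\Psi_j\ge f(x_\star)-j\varepsilon_0\ge-2$. The remaining conditions in (8) hold because $\bar y_j$ is either $0$ or a convex combination of the earlier $y_l$.

Now let $y=\bar y_L$. Sum (1) over $i$ at $x=y$ and subtract $\ell$. This gives
$$f(y)=2^{-L}\Psi_L(y)+\sum_{l<L}2^{-l-1}\Psi_l(y_l)\le2^{-L}f(y)+(1-2^{-L})\big(f(x_\star)+\varepsilon_0\big).$$
Hence $\Psi_L(y)\le f(y)\le f(x_\star)+\varepsilon_0$.

By (1), $\nabla\Psi_L(y)=\nabla f(y)$ and $\nabla^2\Psi_L\preceq2^{-L}\kappa I\preceq I/64$. Since $\|y-x_\star\|\le2$,
$$\langle\nabla f(y),y-x_\star\rangle\le\Psi_L(y)-\Psi_L(x_\star)+\tfrac1{32}\le(L+1)\varepsilon_0+\tfrac1{32}\le\tfrac12.\qquad∎$$

#### 5.4.3 Proof of Theorem 4

At a point $w\ne w_\star$, set $\Delta=\|\nabla F(w)\|^2$. Strong convexity gives $\Delta\ge\langle\nabla F(w),w-w_\star\rangle$. Call Zoom $L$ times in succession, with bounds $\Delta,\Delta/2,\Delta/4,\dots$, and let $w'$ be the result.

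By Lemmas 12 and 13, all $L^2$ levels succeed with probability at least $1-6\eta^2L^2\ge1/2$. In that case co-coercivity gives
$$\|\nabla F(w')\|^2\le\kappa\langle\nabla F(w'),w'-w_\star\rangle\le\kappa2^{-L}\Delta\le\tfrac12\|\nabla F(w)\|^2.$$
Test with one pass whether the squared gradient norm has halved. Move to $w'$ if it has, and otherwise repeat from $w$.

After $\lceil\log_2(\kappa/\epsilon)\rceil$ moves starting from $0$,
$$F(w)-F(w_\star)\le\tfrac12\|\nabla F(w)\|^2\le\frac\epsilon{2\kappa}\|\nabla F(0)\|^2\le\epsilon\big(F(0)-F(w_\star)\big).$$
Each move takes at most two attempts in expectation, and each attempt costs $\widetilde O(n\tau+\tau^3\kappa)$ queries. ∎

## 6 Conclusion

Importance sampling can remove the maximum Hessian dissimilarity from guarantees for preconditioned variance reduction, with no regularity bound on individual components. The mean dissimilarity then appears in the number of passes. For $n\ge\bar\tau^2\kappa$, the optimal number is $\min\{\bar\tau,\sqrt\kappa\}\log(1/\epsilon)$, up to logarithmic factors.

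Several limitations remain:

- The bounds do not match when $n\ll\bar\tau^2\kappa$ and $\bar\tau\ll\sqrt\kappa$.
- The algorithm establishes a query bound. Its logarithmic factors are large, and we do not propose it as a practical solver.
- Lemma 9 needs the leverage bound for averaged Hessians. We do not know whether a bound at single points suffices, although the lower bound applies to that larger class too.
- The hard instances are not GLMs, so algorithms that read the data matrix may need fewer passes on such models.
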